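# Critical penalty growth of the augmented Lagrangian method for optimization problems with nonnegative orthogonal constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the augmented Lagrangian method (ALM) for minimizing a smooth function over the $n\times r$ nonnegative matrices with orthonormal columns. The method keeps its iterates on the Stiefel manifold and multiplies the penalty parameter by a fixed factor $\varrho>1$ at each step. We ask how large $\varrho$ can be before the method, with subproblems solved to local optimality, can converge to an infeasible matrix. We prove that the critical factor is $1+(2+o(1))/\sqrt r$, uniformly in $n\ge r$. The lower bound comes from a curvature inequality valid at every infeasible stationary point of the constraint violation, and the matching examples come from finite projective planes. A second threshold, $1+(4+o(1))/\sqrt r$, marks where a nondegenerate infeasible point can become attracting. In particular, the factor $1.2$ used in practice permits convergence to an infeasible point for every $r\ge133$, whereas $1.05$ excludes it for every $r\le400$.

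## 1 Introduction

For integers $n\ge r\ge2$, let ${\rm St}(n,r):=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\}$ be the Stiefel manifold, and let $\mathcal S_+^{n,r}$ consist of its entrywise nonnegative members. We consider
$$
\min_{X\in\mathcal S_+^{n,r}}f(X),\tag{1.1}
$$
where $f$ is twice continuously differentiable near ${\rm St}(n,r)$. For $n=r$ the feasible points are the permutation matrices, so (1.1) includes quadratic assignment and graph matching. For $n>r$ it includes several clustering models.

A standard solver for (1.1) is the ALM of Wen and Yin [11]. We take it in the form given by Qian, Pan and Xiao [9, Section 5.2]. Put
$$
L_\mu(X,\Lambda):=f(X)+\frac\mu2\|\max(0,\mu^{-1}\Lambda-X)\|_F^2-\frac1{2\mu}\|\Lambda\|_F^2 .
$$
Given $\varrho>1$, $\mu_0>0$, $\Lambda^0\ge0$ and $X^0\in{\rm St}(n,r)$, a *run* of the ALM is a sequence such that
$$
\begin{cases}
X^{k+1}\text{ is a local minimizer of }L_{\mu_k}(\cdot,\Lambda^k)\text{ on }{\rm St}(n,r),\\
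\Lambda^{k+1}=\max(0,\Lambda^k-\mu_kX^{k+1}),\\
\mu_{k+1}=\varrho\mu_k.
\end{cases}\tag{1.2}
$$
We ask only for local minimizers because the subproblems are nonconvex. We say that a run *stalls* if $X^k$ converges to a point outside $\mathcal S_+^{n,r}$. Our aim is to determine the critical growth factor
$$
\varrho^*(n,r):=\inf\{\varrho>1\mid \text{some run stalls, for some } f,\ \mu_0,\ \Lambda^0\}.\tag{1.3}
$$

### 1.1 Related works

Exact penalties for (1.1) were developed by Jiang, Meng, Wen and Chen [6] and by Qian, Pan and Xiao [9]. Chen, He and Zhang [5] obtained global error bounds with the best exponent. Exactness concerns global minimizers of the penalized problem, and it does not prevent a local solver from staying far from the feasible set. The penalty algorithm of [9] secures feasible cluster points by comparing each iterate with a rounded feasible matrix. The algorithm of Wang, Liu and Chen [10] keeps all iterates feasible.

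The ALM (1.2) has no such device. Nevertheless, with $\varrho=1.2$, it returned nearly feasible matrices in the experiments of [9] on assignment problems of size up to $256$. Pompili, Gillis, Absil and Glineur [8] observed similar behavior for a related ALM and noted the absence of a convergence proof. For general constraints, the theory of safeguarded ALMs shows that cluster points are stationary for the constraint violation [4], which does not imply feasibility. We know of no earlier result that relates feasibility in (1.2) to the size of $\varrho$.

Three of our ingredients have precedents. The matrices in Section 4 are among the two-valued orthogonal matrices of Banica, Nechita and Życzkowski [2, Proposition 3.4 and Lemma 3.5], who studied local maximizers of the entrywise $\ell_1$-norm. The rank-two direction in Lemma 2 also appears in Jin's analysis of the entrywise $\ell_4$-norm on the orthogonal group [7]. The factor of two between our two thresholds parallels a classical fact at feasible points: the multiplier iteration needs twice the penalty that local convexification needs [3, Section 2.2].

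### 1.2 Our contributions

For $r\ge2$ and a prime power $q$, define
$$
B_r:=\frac{\sqrt r}2+3+\sqrt{4+2\sqrt r},\qquad
b_q:=\frac{(q-1)(q+1+\sqrt q)}{2q}-1>0.\tag{1.4}
$$

Our main contribution is the estimate
$$
1+\frac1{B_r}\le\varrho^*(n,r)\le1+\frac1{b_q}\qquad\text{whenever } n\ge r\ge q^2+q+1
$$
(Theorems 2 and 3). It yields, uniformly in $n\ge r$,
$$
\varrho^*(n,r)=1+\frac{2+o(1)}{\sqrt r}\qquad(r\to\infty).
$$
Thus no fixed growth factor is safe in all dimensions, while an explicit factor depending only on $r$ is safe for every objective. The positive result needs no constraint qualification, no rounding step and no assumption on zero rows.

The mechanism is as follows. Near an infeasible limit, the accumulated multipliers amplify the curvature term of the constraint violation by $\varrho/(\varrho-1)$. We determine asymptotically the largest amplification that an infeasible point can withstand.

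Our second contribution concerns attraction (Theorem 4). If $\varrho<1+2/B_r$, every nondegenerate infeasible fixed point of the method is linearly unstable. If $n=r=q^2+q+1$ and $\varrho>1+2/b_q$, one infeasible matrix attracts the warm-started method from an open set of starting points. This holds with $\Lambda^0=0$ for every objective, once $\mu_0$ is large.

### 1.3 Notation

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a linear map. The symbols $e_i$, $\mathbf 1$ and $J$ denote a coordinate vector, the all-ones vector and the all-ones matrix. The $j$th column of $X$ is $X_{\cdot j}$, and $X_\pm:=\max(0,\pm X)$. For a set $D$ of positions, $H_D$ is obtained from $H$ by setting the entries outside $D$ to zero. The tangent space of ${\rm St}(n,r)$ at $X$ is
$$
{\rm T}_X=\{H\mid X^\top H+H^\top X=0\}.
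$$

## 2 Preliminaries

### 2.1 Optimality conditions on the Stiefel manifold

A point $X\in{\rm St}(n,r)$ is stationary for a differentiable function $h$ on the manifold exactly when $\nabla h(X)=-XS$ for a symmetric matrix $S$. If $X+\Delta\in{\rm St}(n,r)$, then $X^\top\Delta+\Delta^\top X=-\Delta^\top\Delta$. At a stationary point this gives
$$
\langle\nabla h(X),\Delta\rangle=\tfrac12\langle\Delta S,\Delta\rangle.\tag{2.1}
$$
When $h$ is twice continuously differentiable, its Riemannian Hessian at such a point is the quadratic form
$$
H\mapsto\nabla^2h(X)[H,H]+\langle HS,H\rangle\quad\text{on }{\rm T}_X,\tag{2.2}
$$
and positive definiteness implies strict local minimality [1].

**Definition 1.** Let $X\in{\rm St}(n,r)\setminus\mathcal S_+^{n,r}$, and suppose that $X_-=XS$ with $S$ symmetric. Put $D:=\{(i,j)\mid X_{ij}\le0\}$ and
$$
Q_t(H):=\|H_D\|_F^2+(1+t)\langle HS,H\rangle\qquad(t\ge0).
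$$
We call $X$ a *$t$-trap* if $Q_t$ is positive semidefinite on ${\rm T}_X$, and a *strict $t$-trap* if it is positive definite there.

### 2.2 Limits of the ALM

In terms of the scaled multiplier $M^k:=\Lambda^k/\mu_k$, the iterate $X^{k+1}$ locally minimizes
$$
\ell_k(Y):=\mu_k^{-1}f(Y)+\tfrac12\|(M^k-Y)_+\|_F^2,
$$
and the multiplier update reads
$$
M^{k+1}=\varrho^{-1}(M^k-X^{k+1})_+.\tag{2.3}
$$

**Lemma 1.** Let $\beta:=1/(\varrho-1)$. If a run satisfies $X^{k+1}-X^k\to0$, then each of its infeasible cluster points is a $\beta$-trap.

*Proof.* For any $X$ we have $(\beta X_--X)_+=(1+\beta)X_-=\varrho\beta X_-$. Hence $\beta X_-$ is the fixed point of the $\varrho^{-1}$-contraction $M\mapsto\varrho^{-1}(M-X)_+$. By (2.3),
$$
\|M^{k+1}-\beta X^{k+1}_-\|_F\le\varrho^{-1}\big(\|M^k-\beta X^k_-\|_F+\beta\|X^{k+1}-X^k\|_F\big),
$$
so $M^k-\beta X_-^k\to0$.

Let $X^{k+1}\to X\notin\mathcal S_+^{n,r}$ along a subsequence. Along it, $M^k\to\beta X_-$ and $(M^k-X^{k+1})_+\to(1+\beta)X_-$. Stationarity of $X^{k+1}$ gives
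$$
(M^k-X^{k+1})_+-\mu_k^{-1}\nabla f(X^{k+1})=X^{k+1}S_k
$$
with $S_k$ symmetric. Therefore $S_k\to(1+\beta)S$, where $S:=X^\top X_-$ is symmetric and $X_-=XS$.

For large $k$ in the subsequence, $M^k-X^{k+1}$ is negative outside $D$. Thus, for feasible displacements $\Delta$ on the manifold that are small enough, (2.1) yields
$$
0\le2\big(\ell_k(X^{k+1}+\Delta)-\ell_k(X^{k+1})\big)
\le\langle\Delta S_k,\Delta\rangle+\|\Delta_D\|_F^2+C\mu_k^{-1}\|\Delta\|_F^2,
$$
where $C$ depends only on $f$. Letting $\Delta\to0$ along curves shows that the right-hand side is nonnegative on ${\rm T}_{X^{k+1}}$. Apply this to the projection of a given $H\in{\rm T}_X$ onto ${\rm T}_{X^{k+1}}$ and let $k\to\infty$. We obtain $Q_\beta(H)\ge0$. ∎

## 3 Curvature bound and feasibility of limit points

Throughout this section, until Theorem 1 is proved, $X$ is a $\beta$-trap. Write
$$
P:=X_+,\qquad N:=X_-,\qquad d_j:=\|N_{\cdot j}\|^2,\qquad\tau:=\|N\|_F^2>0.
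$$
From $N=XS$ we get
$$
P=X(I+S),\qquad S_{jj}=-d_j,\qquad\|P_{\cdot j}\|^2=1-d_j,\qquad\|S\|\le\|S\|_F=\sqrt\tau.\tag{3.1}
$$
If $x^\top$ is a row of $X$, with positive part $p$ and negative part $m$, then
$$
Sx=m,\qquad(I+S)x=p,\qquad x^\top S^2x=\|m\|^2=-x^\top Sx.\tag{3.2}
$$

We first show that the second-order condition forces each row to spread its positive mass over several entries.

**Lemma 2.** Let $x=p-m$ be a row of $X$ with $p_j>0$. Then
$$
\beta\,(d_j+\|m\|^2)\le\|p\|^2-p_j^2.\tag{3.3}
$$
If $\beta>1$, then $d_j\le1/\beta$ for every column $j$.

*Proof.* Let $x$ be the $i$th row and set $H:=e_ie_j^\top-X_{\cdot j}x^\top$. The matrix $X^\top H=xe_j^\top-e_jx^\top$ is skew-symmetric, so $H\in{\rm T}_X$. Since $(Sx)_j=m_j=0$,
$$
\langle HS,H\rangle=S_{jj}-2p_j(Sx)_j+x^\top Sx=-d_j-\|m\|^2.
$$
Because $(i,j)\notin D$, we have $H_D=-(X_{\cdot j}x^\top)_D$. The $j$th column of this matrix has squared norm $p_j^2d_j\le d_j$. For $l\ne j$, its $l$th column has squared norm at most $x_l^2$. Hence
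$$
\|H_D\|_F^2\le d_j+\|m\|^2+\|p\|^2-p_j^2,
$$
and $Q_\beta(H)\ge0$ gives (3.3).

For the last assertion, take $l\ne j$ and $H:=X(e_je_l^\top-e_le_j^\top)$. Then $Q_\beta(H)\ge0$ gives $(1+\beta)(d_j+d_l)\le2$. If $\beta>1$, it follows that $d_j<1$. Thus column $j$ has a positive entry, and (3.3) gives $\beta d_j\le1$ because every row has norm at most one. ∎

The next lemma works in the opposite direction. Positive entries that share a row create inner products between the columns of $P$, and stationarity limits their size.

**Lemma 3.** Put $K:=(\sqrt\tau+1)(\sqrt\tau+3)$. Every row $x=p-m$ of $X$ satisfies
$$
\sum_{j\ne l}p_j^2p_l^2-\sum_jd_jp_j^2\le K\|m\|^2.\tag{3.4}
$$

*Proof.* Since $P\ge0$ and $p^\top$ is one of its rows, $(P^\top P)_{jl}\ge p_jp_l$. Using (3.1) for the diagonal terms, we find
$$
\|Pp\|^2\ge\sum_j(1-d_j)p_j^2+\sum_{j\ne l}p_j^2p_l^2.
$$
So the left-hand side of (3.4) is at most $\|Pp\|^2-\|p\|^2$. By (3.1) and (3.2),
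$$
\begin{aligned}
\|Pp\|^2-\|p\|^2&=x^\top\big[(I+S)^4-(I+S)^2\big]x\\
&=2x^\top(S+S^2)x+m^\top(S+I)(S+3I)m.
\end{aligned}
$$
The first term vanishes by (3.2), and the second is at most $K\|m\|^2$. ∎

Combining the two lemmas gives a bound that does not depend on the number of rows.

**Theorem 1.** If ${\rm St}(n,r)$ contains a $\beta$-trap, then $\beta\le B_r$.

*Proof.* We may assume $\beta>1$. For the $i$th row $x=p-m$, define
$$
\pi_i:=\|p\|^2,\qquad\nu_i:=\|m\|^2,\qquad\delta_i:=\sum_jd_jp_j^2,\qquad\omega_i:=\sum_{j\ne l}p_j^2p_l^2-\delta_i.
$$
Multiply (3.3) by $p_j^2$ and sum over $j$. Together with Lemma 3, this gives
$$
0\le(\beta-1)\delta_i+\beta\pi_i\nu_i\le\omega_i\le\min\{\pi_i^2,\,K\nu_i\}.\tag{3.5}
$$

Let $\Omega:=\sum_i\omega_i$. We have $\sum_i\nu_i=\tau$ and $\sum_i\pi_i\le r$. By (3.5), $\omega_i\le\pi_i\sqrt{K\nu_i}$. Hence (3.5) and the Cauchy–Schwarz inequality yield
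$$
\Omega\le K\tau,\qquad\Omega^2\le rK\sum_i\pi_i\nu_i.\tag{3.6}
$$
Lemma 2 also gives $\sum_i\delta_i=\sum_jd_j(1-d_j)\ge(1-1/\beta)\tau$. Summing (3.5) over $i$, we therefore obtain
$$
\Omega\ge\frac{(\beta-1)^2}\beta\,\tau+\frac{\beta\,\Omega^2}{rK}.\tag{3.7}
$$

We draw two consequences. First, $\Omega>0$, and the arithmetic–geometric mean inequality applied to (3.7) gives
$$
2(\beta-1)\le\sqrt{rK/\tau}\le\sqrt r\,\Big(1+\frac2{\sqrt\tau}\Big).\tag{3.8}
$$
Second, (3.6) and (3.7) give $\beta-2\le(\beta-1)^2/\beta\le K=(\sqrt\tau+2)^2-1$. With $u:=\sqrt{\beta-1}$, this says $\sqrt\tau\ge u-2$.

If $u>2$, substituting the last inequality into (3.8) yields $u(u-2)\le\sqrt r/2$. The same bound is trivial if $u\le2$. Thus $u\le1+\sqrt{1+\sqrt r/2}$, and $\beta=1+u^2\le B_r$. ∎

We can now state the feasibility guarantee for the ALM.

**Theorem 2.** Let $1<\varrho<1+1/B_r$. For every $f$, $\mu_0$ and $\Lambda^0$, and every run with $X^{k+1}-X^k\to0$, all cluster points of $\{X^k\}$ belong to $\mathcal S_+^{n,r}$. In particular, no run stalls.

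*Proof.* By Lemma 1, an infeasible cluster point would be a $\beta$-trap with $\beta=1/(\varrho-1)>B_r$. This contradicts Theorem 1. ∎

**Remark 1.** **(a)** Exact local minimizers are not needed. The proof of Lemma 1 uses only the first- and second-order necessary conditions for $L_{\mu_k}(\cdot,\Lambda^k)$, and it tolerates errors of size $o(\mu_k)$ in both.

**(b)** Since $B_{400}=13+\sqrt{44}<20$, the factor $\varrho=1.05$ is covered for all $r\le400$ and all $n\ge r$.

## 4 Stalling at projective planes

Let $q$ be a prime power and $v:=q^2+q+1$. Let $A\in\{0,1\}^{v\times v}$ be the line–point incidence matrix of the projective plane over $\mathbb F_q$. Two distinct lines share exactly one point, and
$$
A^\top A=qI+J,\qquad A\mathbf 1=A^\top\mathbf 1=(q+1)\mathbf 1.
$$
Define
$$
c:=\frac1{q+1+\sqrt q},\qquad U:=\frac{A-cJ}{\sqrt q}.
$$
Since $cv=q+1-\sqrt q$, we have $U\mathbf 1=U^\top\mathbf 1=\mathbf 1$. On $\mathbf 1^\perp$, the matrix $U$ agrees with the isometry $A/\sqrt q$. Hence $U$ is orthogonal. It is positive on the support of $A$ and negative elsewhere, and
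$$
U_-=\frac{c\,(J-A)}{\sqrt q}=US_U,\qquad S_U:=-cI+\frac{c(1-c)}{\sqrt q}J\succeq-cI.\tag{4.1}
$$

### 4.1 Sharpness of the critical factor

The next lemma shows that a tangent vector at $U$ can put only about half of its squared norm on the positive entries of $U$.

**Lemma 4.** If $H\in{\rm T}_U$ and $F$ is the restriction of $H$ to the support of $A$, then
$$
\|F\|_F^2\le\frac{q+1}{2q}\|H\|_F^2.
$$

*Proof.* Put $y:=F\mathbf 1$ and $z:=F^\top\mathbf 1$. In the sum
$$
{\rm tr}(A^\top FA^\top F)=\sum_{i,i',j,l}A_{ij}F_{il}A_{i'l}F_{i'j},
$$
a nonzero term requires both lines $i,i'$ to contain both points $j,l$. This forces $i=i'$ or $j=l$, so the sum equals $\|y\|^2+\|z\|^2-\|F\|_F^2$. With $G:=U^\top F$, it follows that
$$
q\,{\rm tr}(G^2)=\|y\|^2+\|z\|^2-\|F\|_F^2-2c\,y^\top Az+c^2(\mathbf 1^\top F\mathbf 1)^2\ge-\|F\|_F^2,
$$
where we used $c\|A\|=c(q+1)<1$. The skew-symmetric part $W$ of $G$ therefore satisfies
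$$
\|W\|_F^2=\tfrac12\|G\|_F^2-\tfrac12{\rm tr}(G^2)\le\frac{q+1}{2q}\|F\|_F^2.
$$
Since $U^\top H$ is skew-symmetric,
$$
\|F\|_F^2=\langle F,H\rangle=\langle W,U^\top H\rangle\le\|W\|_F\|H\|_F.
$$
The last two inequalities give the result. ∎

For $n\ge r\ge v$, we extend $U$ to
$$
\overline X:=\begin{pmatrix}U&0\\0&I_{r-v}\\0&0\end{pmatrix}\in{\rm St}(n,r).
$$

**Lemma 5.** The matrix $\overline X$ is a strict $t$-trap for every $0\le t<b_q$.

*Proof.* By (4.1), $\overline X_-=\overline XS$ with $S={\rm diag}(S_U,0)\succeq-cI$. Let $H\in{\rm T}_{\overline X}$. Its leading $v\times v$ block belongs to ${\rm T}_U$, and $H_{jj}=0$ for $v<j\le r$. Lemma 4 thus gives $\|H_D\|_F^2\ge\frac{q-1}{2q}\|H\|_F^2$. Consequently,
$$
Q_t(H)\ge\Big(\frac{q-1}{2q}-(1+t)c\Big)\|H\|_F^2=c\,(b_q-t)\|H\|_F^2.\qquad∎
$$

**Theorem 3.** Let $n\ge r\ge q^2+q+1$ and $\varrho\ge1+1/b_q$. There are a linear function $f$ and a multiplier $\Lambda^0\ge0$ such that, for every $\mu_0>0$, the constant sequence $X^k=\overline X$ gives a run. Each iterate is a strict local minimizer of its subproblem. When $n=r=q^2+q+1$, one can take $f=0$ and $\Lambda^0=0$.

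*Proof.* Let $Z$ be the $0$–$1$ matrix marking the zero entries of $\overline X$. Take $f(X):=\langle Z,X\rangle$ and $\Lambda^0:=Z$. Note that $Z=0$ when $n=r=v$.

Put $\beta:=1/(\varrho-1)$ and $t_k:=\beta(1-\varrho^{-k})$. Then $t_0=0$, $\varrho t_{k+1}=1+t_k$ and $t_k<\beta\le b_q$. Suppose inductively that $\Lambda^k=Z+\mu_kt_k\overline X_-$. The matrix
$$
\Lambda^k-\mu_k\overline X=Z+\mu_k(1+t_k)\overline X_--\mu_k\overline X_+
$$
is positive on $D$ and negative elsewhere. Hence $L_{\mu_k}(\cdot,\Lambda^k)$ is quadratic near $\overline X$, and its gradient at $\overline X$ is $-\mu_k(1+t_k)\overline XS$. By (2.2), its Riemannian Hessian is $\mu_kQ_{t_k}$, which is positive definite by Lemma 5.

So $\overline X$ is a strict local minimizer. Choosing $X^{k+1}=\overline X$ gives $\Lambda^{k+1}=Z+\mu_{k+1}t_{k+1}\overline X_-$, which completes the induction. ∎

Theorems 2 and 3 together determine the critical factor asymptotically.

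**Corollary 1.** As $r\to\infty$, $\ \sup_{n\ge r}\big|\sqrt r\,(\varrho^*(n,r)-1)-2\big|\to0$.

*Proof.* Let $q$ be the largest prime with $q^2+q+1\le r$. By Theorems 2 and 3,
$$
1/B_r\le\varrho^*(n,r)-1\le1/b_q.
$$
The prime number theorem gives $q/\sqrt r\to1$. Hence both $B_r$ and $b_q$ are $(\tfrac12+o(1))\sqrt r$. ∎

**Remark 2.** **(a)** Since $b_{11}>5.9$, the ALM with $\varrho=1.2$ can stall whenever $n\ge r\ge133$.

**(b)** Slow growth helps only because of the multipliers. By Lemma 5 with $t=0$, the matrix $U$ is a strict local minimizer of $\|X_-\|_F^2$, already for $v=7$. Hence, for every $f$, the function $f+\rho\|X_-\|_F^2$ has local minimizers that tend to $U$ as $\rho\to\infty$. The feasibility conclusion of [9, Theorem 3] therefore fails if the rounding step of that algorithm is dropped, however slowly $\rho$ increases.

**(c)** The condition $X^{k+1}-X^k\to0$ cannot be removed from Theorem 2. Take $n=r=7$, $f=0$ and any $\varrho>1$. If $X^{k+1}$ is a global minimizer of its subproblem, then
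$$
\|M^{k+1}\|_F\le\varrho^{-1}\|(M^k-I)_+\|_F\le\varrho^{-1}\|M^k\|_F.
$$
Once $M^k$ is small enough, the subproblem also has a local minimizer as close to $U$ as we wish. Alternating long stretches of the first choice with single steps of the second produces a run that has $U$ as a cluster point.

### 4.2 Attraction to infeasible points

Theorem 3 exhibits particular runs. We now ask when a trap attracts nearby runs.

Let $\beta=1/(\varrho-1)$. Call $X$ *nondegenerate* if it is a strict $\beta$-trap without zero entries. For such an $X$, let $\mathcal E$ be the space of matrices supported on $D$, and define
$$
\ell_{M,\varepsilon}(Y):=\varepsilon f(Y)+\tfrac12\|M-Y_D\|_F^2\qquad(M\in\mathcal E,\ \varepsilon\in\mathbb R).
$$
For $Y$ near $X$ and $M$ near $\beta X_-$, this is the scaled subproblem of Section 2.2 with $\varepsilon=1/\mu$. By the implicit function theorem, for $(M,\varepsilon)$ near $(\beta X_-,0)$ it has a unique stationary point $Y(M,\varepsilon)$ near $X$, which is a strict local minimizer. One step of the ALM is then the continuously differentiable map
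$$
\Phi(M,\varepsilon):=\varrho^{-1}\big(M-Y(M,\varepsilon)_D,\ \varepsilon\big),
$$
with fixed point $(\beta X_-,0)$. We call $X$ *linearly unstable* if the derivative $\Phi'(\beta X_-,0)$ has spectral radius greater than one.

**Lemma 6.** For a nondegenerate $X$, the spectral radius of $\Phi'(\beta X_-,0)$ is at most one if and only if $X$ is a $2\beta$-trap. It is less than one if and only if $X$ is a strict $2\beta$-trap.

*Proof.* Define $R:{\rm T}_X\to\mathcal E$ by $RH:=H_D$. Let $\mathcal H$ be the positive definite operator on ${\rm T}_X$ that represents $Q_\beta$. Differentiating the stationarity condition gives $\partial_MY=\mathcal H^{-1}R^*$. The derivative of $\Phi$ is therefore block triangular, with diagonal blocks
$$
\varrho^{-1}(I-R\mathcal H^{-1}R^*)\qquad\text{and}\qquad\varrho^{-1}.
$$
All its eigenvalues are real and at most $1/\varrho$. They are all at least $-1$ exactly when $R\mathcal H^{-1}R^*\preceq(1+\varrho)I$, that is, when $(1+\varrho)\mathcal H-R^*R\succeq0$. The same equivalence holds with strict inequalities. Since $(1+\varrho)(1+\beta)=\varrho(1+2\beta)$, the quadratic form of $(1+\varrho)\mathcal H-R^*R$ is $\varrho\,Q_{2\beta}$. ∎

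To model a local descent solver, we call a run *warm-started* if, for every $k$, the points $X^k$ and $X^{k+1}$ lie in the same connected component of
$$
\{Y\in{\rm St}(n,r)\mid L_{\mu_k}(Y,\Lambda^k)\le L_{\mu_k}(X^k,\Lambda^k)\}.
$$

**Theorem 4.** The following assertions hold.

1. If $1<\varrho<1+2/B_r$, then every nondegenerate trap in ${\rm St}(n,r)$ is linearly unstable.
2. Let $n=r=q^2+q+1$ and $\varrho>1+2/b_q$. There is a neighborhood $\mathcal U_0$ of $U$ in ${\rm St}(n,n)$ with the following property. For every $f$, all sufficiently large $\mu_0$, every $X^0\in\mathcal U_0$ and $\Lambda^0=0$, there is exactly one warm-started run, and it converges to $U$.

*Proof.* In Item 1 we have $2\beta>B_r$. By Theorem 1 there is no $2\beta$-trap, and Lemma 6 gives the conclusion.

In Item 2 we have $2\beta<b_q$. By Lemma 5, $U$ is a strict $t$-trap for all $t\in[0,2\beta]$, and it has no zero entries. Let $\Gamma:=\{tU_-\mid0\le t\le\beta\}$. For $M=tU_-\in\Gamma$, the point $U$ is stationary for $\ell_{M,0}$, with positive definite Hessian $Q_t$.

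By compactness of $\Gamma$, we can choose concentric closed coordinate balls $\mathcal U_0\subset\mathcal U$ around $U$ such that every matrix in $\mathcal U$ has the sign pattern of $U$, and such that, for all $(M,\varepsilon)\in\Gamma\times\{0\}$,
$$
\ell_{M,\varepsilon}\text{ has a positive definite coordinate Hessian on }\mathcal U,\qquad
\max_{\mathcal U_0}\ell_{M,\varepsilon}<\min_{\partial\mathcal U}\ell_{M,\varepsilon}.\tag{4.2}
$$
These balls do not depend on $f$.

Now fix $f$. There is an open neighborhood $\mathcal W$ of $\Gamma\times\{0\}$ in $\mathcal E\times\mathbb R$ on which (4.2) persists. After shrinking $\mathcal W$, we may also assume that $(M-Y)_+=M-Y_D$ for all $Y\in\mathcal U$, and that the unique stationary point $Y(M,\varepsilon)$ of $\ell_{M,\varepsilon}$ in $\mathcal U$ belongs to $\mathcal U_0$. Thus $\Phi$ is defined and continuously differentiable on $\mathcal W$.

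Suppose that $(M^k,1/\mu_k)\in\mathcal W$ and $X^k\in\mathcal U_0$. By (4.2), the component of the sublevel set through $X^k$ lies in the interior of $\mathcal U$, and it contains exactly one local minimizer, namely $Y(M^k,1/\mu_k)$. So the warm-started step is unique, $X^{k+1}\in\mathcal U_0$, and
$$
(M^{k+1},1/\mu_{k+1})=\Phi(M^k,1/\mu_k).
$$

By Lemma 6, $\Phi'(\beta U_-,0)$ has spectral radius less than one. Hence $(\beta U_-,0)$ has an open, forward invariant neighborhood $\mathcal W_0\subset\mathcal W$ in which all orbits converge to it. The orbit of $(0,0)$ is $(\beta(1-\varrho^{-k})U_-,0)$. It stays in $\Gamma\times\{0\}$ and enters $\mathcal W_0$ after finitely many steps.

By continuity, for all large $\mu_0$ the orbit of $(0,1/\mu_0)$ also stays in $\mathcal W$ and enters $\mathcal W_0$. Therefore $X^{k+1}\to Y(\beta U_-,0)=U$. ∎

**Remark 3.** **(a)** Along $r=q^2+q+1$, both bounds in Theorem 4 equal $1+(4+o(1))/\sqrt r$. Since $b_{19}>10.5$, Item 2 applies to $\varrho=1.2$ with $n=r=381$. In particular, it applies to every quadratic assignment objective of that size.

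**(b)** The limit $U$ is almost nonnegative entry by entry, since its negative entries equal $-(1+o(1))r^{-3/4}$. It is nevertheless far from the feasible set. All its entries are below $q^{-1/2}$, so $\|U-\Pi\|_F^2\ge2r(1-q^{-1/2})$ for every permutation matrix $\Pi$.

## 5 Conclusions

For the ALM applied to the nonnegative orthogonal constraint, we have shown that convergence to an infeasible point first becomes possible at the growth factor $1+(2+o(1))/\sqrt r$, whatever the number of rows. Nondegenerate infeasible points are linearly unstable below $1+(4-o(1))/\sqrt r$. Projective planes show that both constants are sharp.

Two questions remain. The bounds $B_r$ and $b_q$ differ by a term of order $r^{1/4}$ when $r=q^2+q+1$, and we do not know whether $\varrho^*(n,r)=1+1/b_q$ exactly for large $q$. We also do not know whether warm-started runs with $\varrho<1+1/B_r$ must satisfy $X^{k+1}-X^k\to0$.
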